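# Near-Minimax Estimation of Multiple Signals in Linear Systems with Model and Noise Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate $N\ge2$ signals, each in a given ellipsoid, from their images under one common matrix. The matrix is known up to a perturbation of Frobenius norm at most $\rho$. The noise is the sum of two independent Gaussian components: an exchangeable one with known positive definite covariance, and an i.i.d. one whose covariance is unknown but bounded in norm. Beck, Ben-Tal and Eldar designed robust linear estimators for this model. We study the minimax mean-squared error (MSE) over *all* estimators. For each $\eta\in(0,1/3]$ we construct a nonlinear estimator, computed by a short sequence of semidefinite programs, whose worst-case MSE at radius $\rho$ is at most $O(\eta^{-6})$ times the minimax MSE at radius $(1+\eta)\rho$. The implied constant is absolute: it does not depend on $N$, on the dimensions, or on the matrices involved, which need not commute. An explicit spectral test determines the minimax MSE to the same tolerances. The best linear estimator can be worse by a factor of order $N$, and by no more.

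**Key words.** Minimax Mean-Squared Error – Multiple Observations – Self-Calibration – Robust Estimation – Semidefinite Programming – Nuclear Norm

## 1. Introduction and Overview of the Results

### 1.1. Minimax MSE Estimation: Linear Estimators

A measuring device is seldom used only once. When it is applied to $N$ inputs, the data have the form
$$y_k=Hx_k+\text{noise},\qquad k=1,\dots,N,$$
and the matrix $H$, though imperfectly known, is the same each time. Suppose that the inputs lie in an ellipsoid and that $H$ lies within distance $\rho$ of a nominal matrix $H_0$.

For $N=1$, Eldar, Ben-Tal and Nemirovski [10] showed that the linear estimator of least worst-case MSE solves a semidefinite program (SDP). Beck, Ben-Tal and Eldar [2] treated $N$ inputs with correlated noise of uncertain covariance, and obtained a linear estimator from an SDP whose size does not depend on $N$; see also [3]. These works optimize over linear maps. They leave open how small the worst-case MSE can be made, and whether that value can be approached efficiently.

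### 1.2. Minimax MSE Estimation: Arbitrary Estimators

When $H$ is known, little is lost by linearity. This is classical for diagonal models [7, 18]. Juditsky and Nemirovski [12] proved it up to a logarithmic factor for arbitrary $H$ and a wide class of signal sets. Pathak, Wainwright and Xiao [17] obtained a constant factor for an ellipsoid.

Much less is known for uncertain $H$. Bekri, Juditsky and Nemirovski [4] give computable upper bounds for linear and polyhedral estimators of one signal, and describe their nonlinear results for bounded perturbations as very limited. Minimax rates are available when the operator is itself observed in random noise [9, 11]. Work on blind calibration [1, 13] gives recovery guarantees under subspace or sparsity assumptions. We know of no earlier characterization of the minimax MSE in the model of [2].

A shared perturbation produces an effect that linear estimators cannot use. Let one sensor be noisy but well calibrated, and let another be nearly noiseless but of uncertain gain. After many inputs, the first sensor reveals the gain of the second, and the second then gives accurate readings. In a general model, three things complicate this. The signals may excite only some directions. The perturbation may switch off a few good sensors altogether. Finally, $N$ may be smaller than the dimension.

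### 1.3. A Near-Minimax Estimator: Multiple Signals with Uncertain Data

Let $R(\rho)$ be the minimax MSE per signal in the Gaussian model of Section 2. Fix $\eta\in(0,1/3]$ and put $\bar\rho=(1+\eta)\rho$. Throughout, $\kappa$ denotes absolute constants. We compute a number $\lambda_*$ and an estimator $\hat X$ such that
$$R(\rho)\le \mathrm{Risk}_\rho(\hat X)\le\kappa\eta^{-6}\lambda_*,\qquad 
\lambda_*\le\kappa\max\{R(\rho),\omega(\bar\rho)^2\}\le\kappa' R(\bar\rho).\tag{1}$$
This is the content of Theorems 1 and 2. Here $\omega$ is the modulus (4) of a two-point problem with *known* $H$.

There are no logarithmic factors in (1), and no conditions relating $N$, the dimensions and the matrices. Measuring tightness by an enlargement of the uncertainty set is customary in robust optimization [5]. Here the enlargement is arbitrarily small and affects only $\omega$. Whenever $\omega(\bar\rho)$ is comparable to $\omega(\rho)$, the estimator is near-minimax at the radius $\rho$ itself. We do not know whether this can be achieved efficiently for all data. Our constants are large, and we have not tried to improve them.

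Theorem 3 makes the gain over linear estimation explicit. Let the signals have dimension $m\le N$. Apart from the error that remains when $H$ is known, the optimal estimator behaves like the robust linear one with the noise power divided by a factor between $N/m$ and $N$.

The proof rests on a monotone family of quadratic forms, one for each level of signal energy. Their positive eigenvectors generate hard instances, and their positive parts generate linear filters. The estimator repeatedly linearizes the product $HX$, where $X$ is the matrix of inputs, and assigns a filter to each singular direction of the current estimate. The linearization error is small in nuclear norm, and this yields a contraction.

Several tools are borrowed. The quadratic forms are Lagrangian certificates of the kind used in optimal recovery [14]. Lemma 1 is an instance of Douglas' factorization [8]. Pairing the nuclear norm with the operator norm of the noise is standard in low-rank estimation [6, 15]. Splitting a Gaussian observation into independent copies is taken from [16]. The lower bounds use Assouad's method [19].

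### 1.4. Organization of the Paper

Section 2 states the problem and Section 3 defines $\lambda_*$. Section 4 proves the lower bound. Section 5 constructs and analyzes the estimator. Section 6 compares it with linear estimators and ends with an example. Auxiliary facts are collected in the appendices.

## 2. Formulation of the Estimation Problem

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{op}$ for the operator norm and $\|\cdot\|_*$ for the nuclear norm. The positive part of a number or of a symmetric matrix is $[\,\cdot\,]_+$. For $T\succ0$ let $\|x\|_T^2=x^TTx$. Choose an orthonormal basis $c_1,\dots,c_m$ with $Tc_j=r_j^{-2}c_j$ and $r_1\ge\dots\ge r_m$.

Let $N\ge2$ and $\rho>0$. We observe
$$y_k=Hx_k+w_k+v_k\in\mathbb R^n,\qquad x_k\in\mathbb R^m,\quad\|x_k\|_T\le1,\qquad k=1,\dots,N.\tag{2}$$
The model matrix belongs to
$$\mathcal U_H(\rho)=\{H_0+\Delta:\|\Delta\|\le\rho\}.$$
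The vectors $w_k$ are jointly Gaussian and centered, with known covariances $Ew_kw_k^T=C_0$ and $Ew_iw_j^T=B_0$ for $i\ne j$. We assume that
$$C_a=C_0+(N-1)B_0\succ0,\qquad C_d=C_0-B_0\succ0 .$$
The vectors $v_k$ are independent of each other and of the $w_k$. Their law is $\mathcal N(0,\Gamma)$, where $\Gamma$ is an unknown element of
$$\mathcal U_C=\{\Gamma\succeq0:\|\Gamma\|\le\rho_C\}.$$

This is the two-component noise model of [2, Section 1.3], with Gaussian laws. The uncertainty set of [2] also allows indefinite covariance perturbations, which we do not treat. For linear estimators the worst perturbation is positive semidefinite in any case [2, Lemma 1].

Write (2) as $Y=HX+W+V$, with one column per signal. Let $f_0=N^{-1/2}(1,\dots,1)^T$, and complete it to an orthonormal basis $f_0,\dots,f_{N-1}$. The vectors $Wf_j$ are independent, with covariance $C_a$ for $j=0$ and $C_d$ otherwise. The vectors $Vf_j$ are i.i.d. $\mathcal N(0,\Gamma)$. For $\star\in\{a,d\}$ and $G\in\mathbb R^{m\times n}$ put
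$$\mathrm{Var}_\star(G)=\max_{\Gamma\in\mathcal U_C}\mathrm{Tr}\,G(C_\star+\Gamma)G^T=\mathrm{Tr}\,GC_\star G^T+\rho_C\|G^TG\| .$$

The risk of an estimator and the minimax MSE are
$$\mathrm{Risk}_\rho(\hat X)=\sup_{X,\ H\in\mathcal U_H(\rho),\ \Gamma\in\mathcal U_C}\frac1N E\|\hat X-X\|^2,\qquad R(\rho)=\inf_{\hat X}\mathrm{Risk}_\rho(\hat X).\tag{3}$$
The infimum is over all measurable, possibly randomized, estimators. Restricting it to linear maps of $Y$ gives $R_{lin}(\rho)$. Let $R_0(\rho)\le R(\rho)$ be the supremum over $H$ and $\Gamma$ of the minimax MSE when both are disclosed. Finally, let
$$\omega(\rho)=\max\big\{\|x\|:\ \|x\|_T\le1,\ \|(C_d+\Gamma)^{-1/2}Hx\|\le1,\ H\in\mathcal U_H(\rho),\ \Gamma\in\mathcal U_C\big\}.\tag{4}$$

## 3. A Spectral Test for the Minimax MSE

Fix $\eta\in(0,1/3]$, so that $\bar\rho^2\le2\rho^2$, and let $p=\lceil\log_2N\rceil$. We test the values $\lambda=2^{-q}r_1^2$ for $q=1,2,\dots$. For such a $\lambda$, the *levels* are the integers $l=-p,\dots,q$. Level $l$ will serve signal directions of energy about $2^lN\lambda$. Put
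$$\theta_l=2^l\bar\rho^2,\qquad K_l=\lambda T+\theta_l^{-1}H_0^TH_0-I,$$
$$\mathcal G_l=\{G:\ (I-GH_0)^T(I-GH_0)\preceq\lambda T,\ \ \theta_lG^TG\preceq I\}.$$
Our first requirement is

**(A0)** $K_q\succ0$.

It implies $K_l\succ0$ at every level. Given $C\succ0$, define
$$S_l=C^{1/2}\big(\theta_l^{-2}H_0K_l^{-1}H_0^T-\theta_l^{-1}I\big)C^{1/2}.$$
Completing the square gives
$$\zeta^TS_l\zeta=\max\big\{\|e\|^2-\lambda\|e\|_T^2-\theta_l^{-1}\|u\|^2:\ H_0e+u=C^{1/2}\zeta\big\},\tag{5}$$
and the maximizer is linear in $\zeta$. In particular, $S_l\preceq S_{l+1}$.

Let $\beta_{l,1}\ge\beta_{l,2}\ge\cdots$ be the eigenvalues of $[S_l]_+$, followed by zeros. Put
$$b_{l,i}=\begin{cases}\min\{\beta_{l,i},2^l\lambda\},&l\le0,\\ \beta_{l,i},&l\ge1,\end{cases}\qquad \tau_l=\sum_ib_{l,i},$$
$$d_l=\#\{i:\beta_{l,i}>2^l\lambda\},\qquad a_{j,l}=2^l\lambda/r_j^2 .$$

We call $\lambda$ *admissible* if (A0) holds together with the following conditions, in which $C=C_d$ and an empty maximum is zero.

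**(A1)** Some $G_a\in\mathcal G_q$ has $\mathrm{Var}_a(G_a)\le N\lambda$, and some $G_d\in\mathcal G_{-p}$ has $\mathrm{Var}_d(G_d)\le2\lambda$.

**(A2)** $\sum_{l\le0}2^ld_l<1$.

**(A3)** $\tau_l\le2^lN\lambda$ for all $l\le0$.

**(A4)** $\displaystyle\sum_{j=1}^{\min\{m,N\}}\ \max_{l:\,a_{j,l}\le2}\Big[\frac{\tau_l}{N\lambda}-a_{j,l}\Big]_+\le1 .$

Condition (A2) limits the information that a known perturbation can remove. Conditions (A3) and (A4) limit the cost of learning the perturbation. Checking (A1) requires two SDPs whose size does not depend on $N$. The other conditions require only eigenvalues.

Let $q_*+1$ be the first $q\ge1$ for which $2^{-q}r_1^2$ is not admissible, and define
$$\lambda_*=2^{-q_*}r_1^2 .$$
The search is short. Applying $I=(I-G_dH_0)+G_dH_0$ to $r_1c_1$ shows that an admissible $\lambda$ satisfies $r_1\le\sqrt\lambda+\sqrt{2\lambda}\,r_1\|C_d^{-1/2}H_0\|_{op}$. Hence
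$$q_*\le2\log_2\big(1+\sqrt2\,r_1\|C_d^{-1/2}H_0\|_{op}\big).\tag{6}$$

In the next three lemmas (A0) is assumed and $C\succ0$ is arbitrary. The first turns $S_l$ into filters.

**Lemma 1.** *If $A\succeq0$ and $A\succeq S_l$, then some $G\in\mathcal G_l$ satisfies $C^{1/2}G^TGC^{1/2}\preceq A$. Moreover, for $\star\in\{a,d\}$ there is $\Gamma\in\mathcal U_C$ such that*
$$\min_{G\in\mathcal G_l}\mathrm{Var}_\star(G)\le\mathrm{Tr}[S_l]_+,$$
*where $S_l$ is formed with $C=C_\star+\Gamma$.*

*Proof.* By (5), for all $e$ and $u$, the norm of $e$ is at most that of
$$\big(\sqrt\lambda\,T^{1/2}e,\ \ \theta_l^{-1/2}u,\ \ A^{1/2}C^{-1/2}(H_0e+u)\big).$$
The map sending this vector to $e$ therefore extends to a linear contraction $(L_1,L_2,L_3)$. Put $G=L_3A^{1/2}C^{-1/2}$. Comparing the coefficients of $e$ and of $u$ gives $I-GH_0=\sqrt\lambda\,L_1T^{1/2}$ and $G=-\theta_l^{-1/2}L_2$. This proves the first claim.

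The function $\mathrm{Tr}\,G(C_\star+\Gamma)G^T$ is convex in $G$ and affine in $\Gamma$, and the sets $\mathcal G_l$ and $\mathcal U_C$ are convex and compact. Take $\Gamma$ from a saddle point, and apply the first claim with $A=[S_l]_+$. □

The second lemma turns $S_l$ into signals that are hard to detect.

**Lemma 2.** *Let finitely many levels $l(1),l(2),\dots$ and numbers $0<\gamma_k\le\beta_{l(k),2k-1}$ be given. There are pairs $(e_k,u_k)$ with*
$$\|e_k\|^2=\gamma_k,\qquad\lambda\|e_k\|_T^2+\frac{\|u_k\|^2}{\theta_{l(k)}}\le\gamma_k,\qquad\|C^{-1/2}(H_0e_k+u_k)\|\le1,$$
*such that the $e_k$ are mutually orthogonal in both the Euclidean and the $T$ inner product. Also, $\mathrm{rank}[S_l]_+\le\#\{j:r_j^2>\lambda\}$.*

*Proof.* Orthogonality to $e_1,\dots,e_{k-1}$ imposes $2k-2$ linear conditions on the maximizer in (5), and hence on $\zeta$. Some unit vector $\zeta$ in the span of the leading $2k-1$ eigenvectors of $S_{l(k)}$ satisfies them. Its maximizer obeys
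$$\|e\|^2\ge\gamma_k+\lambda\|e\|_T^2+\|u\|^2/\theta_{l(k)}.$$
Scale $(e,u)$ down until $\|e\|^2=\gamma_k$.

For $\zeta\ne0$ in the range of $[S_l]_+$, the maximizer has $\|e\|^2>\lambda\|e\|_T^2$. So $\zeta\mapsto e$ is injective on that range, and $I-\lambda T$ is positive definite on its image. □

The third lemma absorbs the large eigenvalues of all levels $l\le0$ into a single matrix of small trace.

**Lemma 3.** *Suppose (A2) holds for $C$. There is $A_*\succeq0$ with $\mathrm{Tr}A_*\le\lambda$ such that the matrices $A_l=[S_l-A_*]_+$ satisfy*
$$\mathrm{Tr}A_l\le\tau_l\ \text{ for all }l,\qquad A_l\preceq2^l\lambda I\ \text{ for }l\le0 .$$
*If (A3) also holds for $C$, then $\mathrm{Tr}[S_{-p}]_+\le2\lambda$.*

*Proof.* By (A2), $d_0=0$, so $S_0\preceq\lambda I$. Set $M_0=0$, and for $l=-1,\dots,-p$ set
$$M_l=M_{l+1}+[S_l-M_{l+1}-2^l\lambda I]_+ .$$
Then $S_l\preceq M_l+2^l\lambda I$ for every $l\le0$. Since $S_l\preceq S_{l+1}\preceq M_{l+1}+2^{l+1}\lambda I$, the increment $M_l-M_{l+1}$ has operator norm at most $2^l\lambda$. Since $M_{l+1}\succeq0$, its rank is at most $d_l$. Thus $A_*=M_{-p}$ has trace at most $\lambda\sum_{l\le0}2^ld_l\le\lambda$.

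We have $S_l-A_*\preceq S_l$ for all $l$, and $S_l-A_*\preceq2^l\lambda I$ for $l\le0$. So the $i$th eigenvalue of $A_l$ is at most $b_{l,i}$. Finally, under (A3),
$$\mathrm{Tr}[S_{-p}]_+\le\mathrm{Tr}(A_*+A_{-p})\le\lambda+2^{-p}N\lambda\le2\lambda .\qquad□$$

## 4. A Lower Bound for Arbitrary Estimators

We show that the failure of any one condition forces a large risk. The hard instances respect the constraint $\|x_k\|_T\le1$ for each signal separately. Put $N_0=\lfloor N/2\rfloor\ge N/3$. We start with perturbations that are disclosed to the estimator.

**Lemma 4.** *At every radius, $\omega^2\le21R_0$. If (A0) holds and (A2) fails for some $C=C_d+\Gamma$ with $\Gamma\in\mathcal U_C$, then $\lambda\le\max\{84R_0(\rho),\omega(\bar\rho)^2\}$.*

*Proof.* Let $H\in\mathcal U_H(\rho)$ and $C=C_d+\Gamma$. Suppose the vectors $e_k$ are orthogonal in both inner products, with $\sum_k\|e_k\|_T^2\le1$ and $\|C^{-1/2}He_k\|\le1$. For $i\le N_0$ let $g_i\in\mathbb R^N$ have entries $2^{-1/2}$ and $-2^{-1/2}$ in positions $2i-1$ and $2i$, and zeros elsewhere. The matrices $X=\sum_{k,i}\xi_{ki}e_kg_i^T$ with $\xi_{ki}=\pm1$ are all feasible. Lemma 9 in Appendix A gives
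$$R_0(\rho)\ge\frac1{21}\sum_k\|e_k\|^2.\tag{7}$$
Taking a single vector proves the first claim.

Now let (A2) fail. If $d_0\ge1$, Lemma 2 gives a pair with $\|e\|^2=\lambda$, $\|e\|_T\le1$ and $\|u\|\le\bar\rho\|e\|$. The perturbation $ue^T/\|e\|^2$ then shows that $\omega(\bar\rho)^2\ge\lambda$.

Suppose $d_0=0$. Let $h(i)=\max\{l<0:d_l\ge i\}$, for those $i$ where this set is nonempty. The sequence $h(i)$ is nonincreasing, so
$$1\le\sum_{l<0}2^ld_l\le2\sum_i2^{h(i)}\le4\sum_k2^{h(2k-1)} .$$
Keep the shortest initial segment of the last sum whose total $s$ is at least $1/4$. Its terms are nonincreasing and at most $1/2$, so $s\le1/2$.

Apply Lemma 2 with $l(k)=h(2k-1)$ and $\gamma_k=2^{l(k)}\lambda$, and put $\Delta=\sum_ku_ke_k^T/\|e_k\|^2$. Then
$$\Delta e_k=u_k,\qquad\|\Delta\|^2\le s\bar\rho^2\le\rho^2,\qquad\sum_k\|e_k\|_T^2\le s .$$
By (7), $R_0(\rho)\ge s\lambda/21\ge\lambda/84$. □

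In the next lemma the perturbation varies with the signal. It acts on large fixed components of the signal in order to conceal small unknown ones.

**Lemma 5.** *Assume (A0), and let $C=C_d+\Gamma$ with $\Gamma\in\mathcal U_C$. Let $\mathcal J\subseteq\{1,\dots,\min\{m,N\}\}$. For $j\in\mathcal J$ let $l_j$ be a level and let $0<\varepsilon_j\le\tau_{l_j}$. Suppose that*
$$\sum_ja_{j,l_j}\le3,\qquad\frac{N\lambda}2\le\sum_j\varepsilon_j\le N\lambda,\qquad\varepsilon_j\le2^{l_j}N\lambda\ \text{ whenever }l_j\le0 .$$
*Then $R(\rho)\ge10^{-8}\lambda$. The same holds for $C=C_a+\Gamma$ if $\mathcal J=\{1\}$.*

*Proof. Allocating the signals.* Retain at most $\max\{1,\lfloor N/4\rfloor\}$ indices, namely those with the largest $\varepsilon_j$. Their sum is still at least $N\lambda/14$. The weights
$$\pi_j=\tfrac14\big(a_{j,l_j}+\varepsilon_j/(N\lambda)\big)$$
sum to at most one. Choose disjoint sets $I_j\subseteq\{1,\dots,N\}$ of sizes
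$$|I_j|=2\max\{1,\lfloor N_0\pi_j/2\rfloor\}\ge N\pi_j/6 .$$
They fit: for $N\ge4$ they use at most $\lfloor N/4\rfloor+N_0/2\le N_0$ pairs, and for $N\le3$ they use one pair. Let $g_j\perp f_0$ be a unit vector with entries $\pm|I_j|^{-1/2}$ on $I_j$ and zeros elsewhere. In the case $C=C_a+\Gamma$, take instead $I_1=\{1,\dots,N\}$ and $g_1=f_0$.

*The signals.* For each $j$, Lemma 2 at level $l_j$ gives pairs $(e_{jk},u_{jk})$ with
$$\|e_{jk}\|^2=(\varepsilon_j/\tau_{l_j})\,b_{l_j,2k-1},$$
where zero terms are omitted. These numbers sum to a value in $[\varepsilon_j/2,\varepsilon_j]$. For signs $\xi_{jk}$ put
$$e_j=\sum_k\xi_{jk}e_{jk},\qquad u_j=\sum_k\xi_{jk}u_{jk},\qquad s_j^2=2^{l_j}N\lambda .$$
With $\delta=1/100$, define
$$\tilde x_j=\tfrac17(s_jc_j+\delta e_j),\qquad X=\sum_j\tilde x_jg_j^T .$$
By $T$-orthogonality, $\|e_j\|_T^2\le\varepsilon_j/\lambda$. Hence
$$\|\tilde x_j\|_T^2\le\tfrac2{49}\big(Na_{j,l_j}+\varepsilon_j/\lambda\big)=\tfrac8{49}N\pi_j\le|I_j| .$$
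Every column of $X$ is therefore feasible.

*The perturbation.* Let $\mathsf C$, $\mathsf E$ and $\mathsf U$ have columns $c_j$, $e_j/s_j$ and $u_j/s_j$, respectively. For uniformly random signs,
$$E\|\mathsf U\|^2\le\sum_j\theta_{l_j}\varepsilon_j/s_j^2\le\bar\rho^2\le2\rho^2 .$$
The columns of $\mathsf E$ with $l_j\ge1$ have total squared norm at most one. The remaining columns are independent, and their covariances have trace at most $1$ and operator norm at most $1/N$. Lemma 10 and fact (iv) of Appendix B give
$$E\|\mathsf E\|_{op}\le1+7\sqrt{\pi/2}<10 .$$
By Markov's inequality, at least two thirds of the sign patterns satisfy $\delta\|\mathsf E\|_{op}\le1/2$ and $2\delta\|\mathsf U\|\le\rho$.

For these patterns all singular values of $\mathsf C+\delta\mathsf E$ are at least $1/2$. Using its pseudoinverse, set $\Delta=\delta\mathsf U(\mathsf C+\delta\mathsf E)^\dagger$. Then $\|\Delta\|\le\rho$ and $\Delta\tilde x_j=\delta u_j/7$. Consequently
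$$(H_0+\Delta)X=\frac17\sum_js_jH_0c_jg_j^T+\frac\delta7\sum_{j,k}\xi_{jk}(H_0e_{jk}+u_{jk})g_j^T .$$
The matrices $e_{jk}g_j^T$ are mutually orthogonal, so Lemma 9 applies. It yields
$$R(\rho)\ge\frac1{7N}\cdot\frac{\delta^2}{49}\cdot\frac{N\lambda}{28}\ge10^{-8}\lambda .\qquad□$$

**Lemma 6.** *If $R(\rho)<10^{-8}\lambda$, then (A0) holds, and $\min_{G\in\mathcal G_q}\mathrm{Var}_\star(G)\le N\lambda$ for both $\star=a$ and $\star=d$.*

*Proof.* If (A0) fails, some $e$ has $\|e\|^2=\lambda$, $\|e\|_T\le1$ and $\|H_0e\|^2\le\theta_q\lambda=\bar\rho^2r_1^2$. The vectors $x_\pm=r_1c_1/2\pm e/6$ are feasible, and $\|x_\pm\|\ge r_1/3$. So there are rank-one matrices $\Delta_\pm$ of norm at most $\bar\rho/2\le\rho$ with $\Delta_\pm x_\pm=\mp H_0e/6$. Taking all signals equal to $x_+$, or all equal to $x_-$, gives the same law of $Y$. Hence $R(\rho)\ge\lambda/36$, a contradiction.

If one of the minima exceeds $N\lambda$, Lemma 1 gives $\Gamma$ for which $\tau_q>N\lambda$ with $C=C_\star+\Gamma$. Since $a_{1,q}=1$, Lemma 5 applies with $\mathcal J=\{1\}$, $l_1=q$ and $\varepsilon_1=N\lambda$. This is again a contradiction. □

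**Theorem 1.** *In the model (2), for every $\eta\in(0,1/3]$,*
$$\lambda_*\le2\max\{10^8R(\rho),\ \omega(\bar\rho)^2\}\le2\cdot10^8R(\bar\rho).$$

*Proof.* The second inequality follows from Lemma 4. The value $\lambda=\lambda_*/2$ is not admissible. Suppose that it exceeds both $10^8R(\rho)$ and $\omega(\bar\rho)^2$. We verify all five conditions.

Lemma 6 gives (A0) and the first half of (A1). Lemma 4 gives (A2) for every $C=C_d+\Gamma$.

Suppose (A3) fails at level $l$ for some such $C$. Then $S_l$ has more than $N$ positive eigenvalues, so $m>N$ and $r_N^2>\lambda$ by Lemma 2. Take
$$\mathcal J=\{1,\dots,\min\{2^{-l},N\}\},\qquad l_j=l,\qquad\varepsilon_j=2^lN\lambda .$$
Since $2^{-l}<2N$, we have $1/2\le2^l|\mathcal J|\le1$. Also $a_{j,l}\le2^l$. Lemma 5 gives a contradiction. Thus (A3) holds for every $C=C_d+\Gamma$, and Lemmas 1 and 3 give the second half of (A1).

Suppose (A4) fails. For each $j$ with a positive term, let $l_j$ be a maximizing level. Then $\tau_{l_j}>N\lambda a_{j,l_j}$ for each of them, and $\sum_j\tau_{l_j}>N\lambda$. Let $\mathcal J$ be a minimal set of these indices with $\sum_{\mathcal J}\tau_{l_j}\ge N\lambda$. After one index is removed, the sum of the $a_{j,l_j}$ is less than $1$. So the sum over $\mathcal J$ is less than $3$. Choose $0<\varepsilon_j\le\tau_{l_j}$ with sum $N\lambda$. By (A3), Lemma 5 applies and gives a contradiction.

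Hence $\lambda$ is admissible, which is false. □

## 5. SDP Construction of the Near-Minimax Estimator

If $q_*=0$ we take $\hat X=0$, whose risk is at most $r_1^2=\lambda_*$. Otherwise $\lambda=\lambda_*$ is admissible. In this section $q=q_*$ and $C=C_d$, and $A_*$ and $A_l$ are the matrices of Lemma 3.

### 5.1. The Filters

The filters of Lemma 1 take no account of $\Gamma$. We combine them with $G_d$, so that one matrix controls the uncertain noise at all levels.

**Lemma 7.** *There are filters $G_l$ and matrices $A,\Omega\succeq0$, with $\mathrm{Tr}A\le3\lambda$ and $\rho_C\|\Omega\|\le6\lambda/\eta$, such that at every level*
$$(I-G_lH_0)^T(I-G_lH_0)\preceq2\lambda T,\qquad\|G_l\|_{op}^2\le\frac{2^{-l}}{(1+\eta)\rho^2},\tag{8}$$
$$C^{1/2}G_l^TG_lC^{1/2}\preceq A+A_l,\qquad G_l^TG_l\preceq\Omega.\tag{9}$$

*Proof.* Let $F_l\in\mathcal G_l$ be given by Lemma 1 for the majorant $A_*+A_l$. Let $\Pi_l$ be the spectral projector of $G_dG_d^T$ for the eigenvalues exceeding $\eta/\theta_l$. Put
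$$G_l=\Pi_lF_l+(I-\Pi_l)G_d,\qquad Z_l=F_l^T\Pi_lF_l .$$
Then
$$G_l^TG_l=Z_l+G_d^T(I-\Pi_l)G_d\preceq(1+\eta)\theta_l^{-1}I,$$
and $I-G_lH_0=\Pi_l(I-F_lH_0)+(I-\Pi_l)(I-G_dH_0)$. This gives (8). The relations (9) hold with
$$A=A_*+C^{1/2}G_d^TG_dC^{1/2},\qquad\Omega=G_d^TG_d+\sum_lZ_l ,$$
and $\mathrm{Tr}A\le3\lambda$ by (A1).

The matrix $Z_l$ has operator norm at most $\theta_l^{-1}$ and rank at most $\mathrm{rank}\,\Pi_l$. The projectors are nested, so $\mathrm{Tr}Z_lZ_k\le\mathrm{Tr}(\Pi_l\Pi_k)/(\theta_l\theta_k)$. Hence $\|\sum_lZ_l\|\le\|\sum_l\Pi_l/\theta_l\|$. Summing a geometric series on each eigenspace gives $\sum_l\Pi_l/\theta_l\preceq(2/\eta)G_dG_d^T$. Therefore
$$\rho_C\|\Omega\|\le(1+2/\eta)\,\rho_C\|G_d^TG_d\|\le6\lambda/\eta .\qquad□$$

### 5.2. One Step of the Estimator

We estimate $Xf_0$ by $G_aYf_0$. Since $\|Xf_0\|_T^2\le N$ and $\theta_q=\bar\rho^2r_1^2/\lambda$, the bias has norm at most $2\sqrt{N\lambda}$. By (A1), the MSE is at most $5N\lambda$.

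It remains to estimate the other $N-1$ columns. For the rest of the section, $X$, $Y$ and $V$ denote the original matrices multiplied on the right by $(f_1,\dots,f_{N-1})$. Thus
$$Y=HX+C^{1/2}\Xi+V,\qquad\mathrm{Tr}X^TTX\le N,$$
where $\Xi$ has independent standard normal entries.

Let $X_0$ be a current estimate with $\mathrm{Tr}X_0^TTX_0\le N$. Let $s_1\ge\dots\ge s_{N-1}$ be its singular values, padded with zeros, and let $g_1,\dots,g_{N-1}$ be an orthonormal basis of right singular vectors. Let $l_j$ be the smallest level with $s_j^2\le2^{l_j}N\lambda$. It exists because $s_1^2\le Nr_1^2=2^qN\lambda$. Define
$$Q(\Xi,V)=\|\Omega^{1/2}V\|^2+\|A^{1/2}\Xi\|^2+\sum_j\|A_{l_j}^{1/2}\Xi g_j\|^2+\max_{-p<l\le0}2^{-l}\|A_l^{1/2}\Xi\|_{op}^2 .$$
Note that $\sqrt Q$ is a seminorm. With $\mu=2^{23}\eta^{-4}$, and given data $Y$, consider the problem
$$\begin{aligned}\min_{\hat X,\hat\Delta,\hat U,\hat\Xi,\hat V}\quad&\rho^{-2}\|\hat U\|^2+\frac\eta8\rho^{-2}\|\hat U\|_*^2+\mu\,Q(\hat\Xi,\hat V)\\ \text{subject to}\quad&Y=H_0\hat X+\hat\Delta X_0+\hat U+C^{1/2}\hat\Xi+\hat V,\\&\mathrm{Tr}\hat X^TT\hat X\le N,\qquad\|\hat\Delta\|\le\rho .\end{aligned}\tag{10}$$
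All the norms involved are semidefinite representable, so (10) is an SDP. The variable $\hat U$ stands for the linearization error $\Delta(X-X_0)$. The following lemma is deterministic, and it is the main step of the analysis.

**Lemma 8.** *Suppose $Y=(H_0+\Delta)X+C^{1/2}\Xi+V$, where $\|\Delta\|\le\rho$ and $\mathrm{Tr}X^TTX\le N$. Every solution of (10) satisfies*
$$\|\hat X-X\|^2\le\Big(1-\frac\eta8\Big)\|X_0-X\|^2+\mu\,Q(\Xi,V)+\frac{144N\lambda}\eta .$$

*Proof. Comparison with the truth.* The point $(X,\Delta,U,\Xi,V)$ with $U=\Delta(X-X_0)$ is feasible. Since $\|U\|\le\|U\|_*\le\rho\|X-X_0\|$, its objective value $J$ satisfies
$$J\le(1+\eta/8)\|X_0-X\|^2+\mu Q(\Xi,V).\tag{11}$$
Let $(X',\Delta',U',\Xi',V')$ be the solution minus this point. The objective is $\rho^{-2}\|\hat U\|^2$ plus a nonnegative convex function, so optimality gives the first of the bounds
$$\|U'\|^2\le\rho^2J,\qquad\|U'\|_*^2\le32\rho^2J/\eta,\qquad Q(\Xi',V')\le4J/\mu .\tag{12}$$
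The other two follow from the triangle inequality. Moreover, $\|T^{1/2}X'\|^2\le4N$ and $\|\Delta'\|\le2\rho$, and
$$H_0X'+\Delta'X_0+U'+C^{1/2}\Xi'+V'=0.\tag{13}$$

*A decomposition of $\mathbb R^{N-1}$.* Let $P_l=\sum_{j:\,l_j\le l}g_jg_j^T$, so that $P_q=I$. Let $\sigma_i$ be the singular values of $U'$, and put $\nu=\|U'\|_*$ and $\vartheta=256/\eta^2$. For $l<0$, let $O_l$ project onto the orthogonal complement of the right singular vectors of $U'$ with $\sigma_i>2^l\nu/\vartheta$. Let $k_l$ be the number of these vectors. Summing geometric series for each $\sigma_i>0$ gives
$$\sum_{l<0}2^lk_l\le\sum_i\frac{2\vartheta\sigma_i}\nu\le2\vartheta,\qquad\sum_{l<0}2^{-l}\|U'O_l\|^2\le\sum_i\sigma_i^2\frac{2\nu}{\vartheta\sigma_i}=\frac{2\nu^2}\vartheta .\tag{14}$$

For $l<0$ let $\Lambda_l$ project onto the intersection of the ranges of $P_l$ and $O_l$. For $l\ge0$ let $\Lambda_l=P_l$. Put $\Lambda_{-p-1}=P_{-p-1}=0$. The $\Lambda_l$ increase with $l$, so the matrices $D_l=\Lambda_l-\Lambda_{l-1}$ are mutually orthogonal projectors with sum $I$. They satisfy $D_l\preceq P_l$, and $D_l\preceq O_l$ for $l<0$. In addition,
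$$D_l\preceq(P_l-P_{l-1})+(P_{l-1}-\Lambda_{l-1}).\tag{15}$$
The last projector vanishes unless $-p<l\le0$, and then its rank is at most $k_{l-1}$.

*Filtering each piece.* By (13),
$$X'=\sum_l\Big[(I-G_lH_0)X'-G_l\Delta'X_0-G_lU'-G_lC^{1/2}\Xi'-G_lV'\Big]D_l .$$
We bound the five resulting sums separately. Within each of them the terms are orthogonal. By (8),
$$\sum_l\|(I-G_lH_0)X'D_l\|^2\le2\lambda\|T^{1/2}X'\|^2\le8N\lambda .$$
The vectors $X_0g_j$ are orthogonal, with squared norms at most $2^{l_j}N\lambda$. Hence
$$\sum_l\|G_l\Delta'X_0D_l\|^2\le\frac1{\rho^2}\sum_j\|\Delta'X_0g_j\|^2\sum_{l\ge l_j}2^{-l}\le\frac{2N\lambda\|\Delta'\|^2}{\rho^2}\le8N\lambda .$$
By (8), (14) and (12),
$$\sum_l\|G_lU'D_l\|^2\le\frac{\|U'\|^2+2\nu^2/\vartheta}{(1+\eta)\rho^2}\le\frac{1+\eta/4}{1+\eta}J\le\Big(1-\frac{9\eta}{32}\Big)^2J .$$
By (9) and (15),
$$\sum_l\|G_lC^{1/2}\Xi'D_l\|^2\le\|A^{1/2}\Xi'\|^2+\sum_j\|A_{l_j}^{1/2}\Xi'g_j\|^2+\sum_{-p<l\le0}k_{l-1}\|A_l^{1/2}\Xi'\|_{op}^2 ,$$
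$$\sum_l\|G_lV'D_l\|^2\le\|\Omega^{1/2}V'\|^2 .$$
By (14), $\sum_{-p<l\le0}2^lk_{l-1}\le4\vartheta$. So the last two bounds add up to at most $4\vartheta Q(\Xi',V')$. By (12), the norms of the two corresponding sums add up to at most
$$\sqrt{8\vartheta Q(\Xi',V')}\le\sqrt{32\vartheta J/\mu}=\frac\eta{32}\sqrt J .$$

Altogether, $\|X'\|\le(1-\eta/4)\sqrt J+6\sqrt{N\lambda}$. Convexity of the square gives $\|X'\|^2\le(1-\eta/4)J+144N\lambda/\eta$, and (11) completes the proof. □

### 5.3. The Estimator and Its Risk

Each step needs Gaussian noise that is independent of the current estimate. Let $\gamma=1-\eta/8$ and $t_*=\lceil8q/\eta\rceil$. Choose weights $\pi_t$, $1\le t\le t_*$, proportional to $\gamma^{(t_*-t)/2}$ and summing to one. Draw independent $n\times(N-1)$ matrices $\zeta_t$ with i.i.d. $\mathcal N(0,1/\pi_t)$ entries, and put
$$Y_t=Y+C^{1/2}\Big(\zeta_t-\sum_s\pi_s\zeta_s\Big)=HX+C^{1/2}\Xi_t+V .$$
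Corresponding entries of $\Xi_s$ and $\Xi_t$ have covariance $1+\delta_{st}/\pi_t-1-1+1=\delta_{st}/\pi_t$. Thus $\Xi_1,\dots,\Xi_{t_*}$ and $V$ are independent.

Start from $X^{(0)}=0$. Obtain $X^{(t)}$ as a measurable choice of solution of (10), with data $Y_t$ and current estimate $X^{(t-1)}$. The estimator $\hat X$ consists of $G_aYf_0$ and $X^{(t_*)}$, transformed back to the original basis.

**Theorem 2.** *Consider the model (2), with $N\ge2$, $\rho>0$, $C_a,C_d\succ0$, and arbitrary $H_0$, $T\succ0$ and $\rho_C\ge0$. Let $\eta\in(0,1/3]$. The estimator $\hat X$ satisfies $\mathrm{Risk}_\rho(\hat X)\le\kappa\eta^{-6}\lambda_*$ for an absolute constant $\kappa$. Consequently, with further absolute constants,*
$$\mathrm{Risk}_\rho(\hat X)\le\kappa'\eta^{-6}\max\{R(\rho),\ \omega((1+\eta)\rho)^2\}\le\kappa''\eta^{-6}R((1+\eta)\rho).$$
*It is computed by standard matrix operations and $O((q_*+1)/\eta)$ SDPs of size polynomial in $m$, $n$, $N$ and $q_*$, where $q_*$ obeys (6).*

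*Proof.* We bound $EQ(\Xi_t,V)$, where $Q$ is formed from $X^{(t-1)}$. This estimate is independent of $\Xi_t$. The first two terms of $Q$ have expectations at most $6N\lambda/\eta$ and $3N\lambda/\pi_t$, by Lemma 7.

Given $X^{(t-1)}$, the third term has expectation $\pi_t^{-1}\sum_j\mathrm{Tr}A_{l_j}\le\pi_t^{-1}\sum_j\tau_{l_j}$. The indices with $l_j=-p$ contribute at most $N\lambda$ to the last sum, by (A3). The others have $j\le m$ and $s_j^2>2^{l_j-1}N\lambda$. By fact (ii) of Appendix B,
$$\sum_{j:\,l_j>-p}a_{j,l_j}\le\frac2N\sum_{j\le\min\{m,N-1\}}\frac{s_j^2}{r_j^2}\le\frac2N\|T^{1/2}X^{(t-1)}\|^2\le2 .$$
By (A4), these indices contribute at most $3N\lambda$. The third term therefore has expectation at most $4N\lambda/\pi_t$.

For $l\le0$, the matrix $A_l/(2^lN\lambda)$ has trace at most $1$ and operator norm at most $1/N$, by Lemma 3 and (A3). Since $p\le N$, Lemma 10 bounds the expectation of the fourth term by $49N\lambda/\pi_t$.

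Lemma 8 now gives
$$E\|X^{(t)}-X\|^2\le\gamma\,E\|X^{(t-1)}-X\|^2+\Big(\frac{6\mu+144}\eta+\frac{56\mu}{\pi_t}\Big)N\lambda .$$
The initial error is at most $2^qN\lambda$, and $\gamma^{t_*}\le2^{-q}$. Furthermore,
$$\sum_t\gamma^{t_*-t}\le\frac8\eta,\qquad\sum_t\frac{\gamma^{t_*-t}}{\pi_t}=\Big(\sum_t\gamma^{(t_*-t)/2}\Big)^2\le\Big(\frac{16}\eta\Big)^2 .$$
Hence the final error is at most $\kappa\eta^{-6}N\lambda$. Add the $5N\lambda$ incurred on $f_0$ and divide by $N$. The remaining inequalities follow from Theorem 1, and the count of SDPs follows from the construction. □

*Remark 1.* Multiply $\hat X$, $\hat U$, $\hat\Xi$ and $\hat V$ on the right by the projector onto the span of the rows of $Y$ and $X_0$. This projector commutes with every $P_l$, so the operation preserves feasibility in (10) and does not increase the objective. At most $n+m$ columns are therefore needed. As a result, the size of each SDP depends on $N$ only through the number $p=\lceil\log_2N\rceil$ of negative levels.

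## 6. Comparison with Linear Estimators

For $\star\in\{a,d\}$ and $t>0$ define
$$\Phi_\star(t)=\min_G\Big\{\|(I-GH_0)T^{-1/2}\|_{op}^2+\rho^2r_1^2\|G\|_{op}^2+t\,\mathrm{Var}_\star(G)\Big\}.$$
This is a robust design problem for a single signal, with the noise power multiplied by $t$. Use the minimizer for $\Phi_a(1/N)$ on the direction $f_0$, and the minimizer for $\Phi_d(1)$ on its orthogonal complement. The resulting linear estimator has the block structure found in [2], and it shows that
$$R_{lin}(\rho)\le2\Phi_a(1/N)+2\Phi_d(1).\tag{16}$$
Self-calibration replaces the argument $1$ of $\Phi_d$ by a number between $1/N$ and $m/N$.

**Theorem 3.** *In the model (2),*
$$R_0(\rho)+\Phi_a(1/N)+\Phi_d(1/N)\le\kappa R(\rho)\qquad\text{and}\qquad R_{lin}(\rho)\le\kappa NR(\rho).$$
*If $N\ge m$, the estimator of Theorem 2 satisfies*
$$\mathrm{Risk}_\rho(\hat X)\le\kappa\eta^{-6}\big[R_0(\bar\rho)+\Phi_a(1/N)+\Phi_d(m/N)\big].$$

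*Proof.* By Lemma 4, $R(\rho)>0$. Take the largest $q\ge1$ with $\lambda=2^{-q}r_1^2>10^8R(\rho)$. Lemma 6 gives $\Phi_\star(1/N)\le3\lambda\le6\cdot10^8R(\rho)$. If there is no such $q$, the choice $G=0$ gives $\Phi_\star(1/N)\le r_1^2\le2\cdot10^8R(\rho)$. This proves the first inequality. The second follows from (16), since $\Phi_d(1)\le N\Phi_d(1/N)$.

Now let $N\ge m$. Put $\Psi=\Phi_a(1/N)+\Phi_d(m/N)$ and $\lambda=\lambda_*/2$. By Theorem 2, it suffices to show that $\lambda>8\Psi$ implies $\lambda\le84R_0(\bar\rho)$.

Assume $\lambda>8\Psi$. Each of the two minimizers $G$ satisfies $\|(I-GH_0)T^{-1/2}\|_{op}^2\le\lambda/4$ and $\theta_q\|G\|_{op}^2\le1/4$. The first minimizer therefore gives the first half of (A1). For the second, the identity $e=(I-GH_0)e-Gu+G(H_0e+u)$ yields
$$\|e\|^2\le\tfrac34\big(\lambda\|e\|_T^2+\theta_q^{-1}\|u\|^2\big)+3\|G(H_0e+u)\|^2 .$$
Setting $u=-H_0e$ gives (A0). With $C=C_d$, (5) then gives $S_q\preceq3C^{1/2}G^TGC^{1/2}$. So $\tau_l\le3N\Psi/m\le N\lambda/m$ at every level, and (A4) holds.

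Condition (A3) holds for every $C$, because $\mathrm{rank}[S_l]_+\le m\le N$. If (A2) held for every $C=C_d+\Gamma$, Lemmas 1 and 3 would make $\lambda$ admissible. Hence (A2) fails for some $\Gamma$, and Lemma 4 gives $\lambda\le84R_0(\bar\rho)$. □

**Example.** The factor $N$ in Theorem 3 is attained. Let $m=1$, $n=2$, $T=1$, $B_0=0$ and $\rho_C=0$, and take
$$\rho=N^{-1/2},\qquad H_0=\begin{pmatrix}1\\2\rho\end{pmatrix},\qquad C_0=\begin{pmatrix}1&0\\0&\rho^2/N\end{pmatrix}.$$

A linear estimator applies $N\times N$ matrices $G'$ and $G''$ to the outputs of the two sensors. Average its total MSE over independent random signs $x_k$ and over $\Delta=(0,\pm\rho)^T$. The result is at least
$$\|I-G'-2\rho G''\|^2+\|G'\|^2+\rho^2\|G''\|^2\ge N/6,$$
by the triangle and Cauchy–Schwarz inequalities. Thus $R_{lin}(\rho)\ge1/6$.

On the other hand, $G=(1,0)$ gives $\Phi_\star(1/N)\le2/N$. With $\eta=1/3$, the gain of the second sensor is at least $2\rho/3$ throughout $\mathcal U_H(\bar\rho)$, so $R_0(\bar\rho)\le9/(4N)$. Theorem 3 gives $\mathrm{Risk}_\rho(\hat X)\le\kappa/N$. The MSE of $\hat X$ tends to zero, while that of every linear estimator stays above a constant.

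The example also shows why the modulus $\omega$ must be tracked separately in (1). At radius $2\rho$ the second sensor can be switched off, so $\omega(2\rho)=1$ and $R(2\rho)\ge1/21$. The minimax MSE itself can thus grow by a factor of order $N$ when the radius is doubled.

## Appendix

### A. Two Probabilistic Lemmas

The first lemma is Assouad's argument [19], applied to a large subset of the cube.

**Lemma 9.** *Fix $\Gamma\in\mathcal U_C$. Let $\mathcal S\subseteq\{\pm1\}^d$ contain at least two thirds of the cube. For $\xi\in\mathcal S$ let $(X_\xi,H_\xi)$ be feasible, with*
$$X_\xi=\bar X+\sum_i\xi_iE_i,\qquad H_\xi X_\xi=\bar Z+\sum_i\xi_iz_ig_i^T,$$
*where the $E_i$ are nonzero and mutually orthogonal, and the $g_i$ are unit vectors. Suppose that for each $i$ one of the following holds:*

- *$g_i\perp f_0$ and $\|(C_d+\Gamma)^{-1/2}z_i\|\le1$;*
- *$g_i=f_0$ and $\|(C_a+\Gamma)^{-1/2}z_i\|\le1$.*

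*Then every estimator has $\max_{\xi\in\mathcal S}E_\xi\|\hat X-X_\xi\|^2\ge\frac17\sum_i\|E_i\|^2$.*

*Proof.* Projecting $\hat X-\bar X$ onto the $E_i$ gives estimates $\hat\xi_i$ with
$$\|\hat X-X_\xi\|^2\ge\sum_i\|E_i\|^2(\hat\xi_i-\xi_i)^2 .$$
Fix $i$. At least half of the points of $\mathcal S$ remain in $\mathcal S$ when $\xi_i$ is flipped. For two such neighbors, the laws of $Y$ are Gaussian with a common covariance, and their means are at Mahalanobis distance at most $2$. The minimum of the two densities therefore integrates to at least $2\phi$, where $\phi=P(\mathcal N(0,1)>1)>1/7$.

Since $(x-1)^2+(x+1)^2\ge2$, the two values of $E_\xi(\hat\xi_i-\xi_i)^2$ add up to at least $4\phi$. The average over $\mathcal S$ is thus at least $\phi$. Sum over $i$. □

**Lemma 10.** *Let $Z_1,\dots,Z_k$, with $k\le N$, be random matrices that may depend on each other. Suppose each has at most $N$ columns, which are independent centered Gaussian vectors whose covariances have trace at most $1$ and operator norm at most $1/N$. Then $E\max_i\|Z_i\|_{op}^2\le49$.*

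*Proof.* For a unit vector $x$, the covariance of $Z_ix$ is a convex combination of the column covariances. By fact (iii) below, $P(\|Z_ix\|>1+t)\le e^{-Nt^2/2}$.

The unit sphere has a $1/2$-net with at most $5^N$ points, and $\|Z_i\|_{op}$ is at most twice the maximum of $\|Z_ix\|$ over this net. Since $N5^N\le8^N$,
$$P\big(\max_i\|Z_i\|_{op}>2+2t\big)\le\min\{1,8e^{-t^2/2}\}.$$
Integration gives $(E\max_i\|Z_i\|_{op}^2)^{1/2}\le2+2\sqrt{2\ln8+2}<7$. □

### B. Standard Facts

(i) If $S\preceq A$, then each ordered eigenvalue of $S$ is at most the corresponding eigenvalue of $A$. If also $A\succeq0$, then $\mathrm{Tr}[S]_+\le\mathrm{Tr}A$.

(ii) If $X$ has $m$ rows and singular values $s_1\ge s_2\ge\cdots$, then $\mathrm{Tr}X^TTX\ge\sum_js_j^2/r_j^2$. This is von Neumann's trace inequality.

(iii) If $z\sim\mathcal N(0,\Sigma)$ and $t>0$, then $P(\|z\|>\sqrt{\mathrm{Tr}\Sigma}+t)\le\exp(-t^2/(2\|\Sigma\|_{op}))$.

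(iv) For independent random signs $\xi_i$, independent standard normal variables $\zeta_i$ and fixed matrices $M_i$,
$$E\Big\|\sum_i\xi_iM_i\Big\|_{op}\le\sqrt{\pi/2}\;E\Big\|\sum_i\zeta_iM_i\Big\|_{op}.$$
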